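# Minimax regret treatment assignment under capacity constraints with many covariate cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner must divide $K$ treatments in fixed supply among $J$ covariate cells. We assume that the cells have unrelated parameters and independent data from dominated models, and that utilities can be estimated with sub-Gaussian error of scale $\bar\sigma$. Neither smoothness nor point identification is required. We express the minimax regret through single-cell problems and two price vectors, and we construct a rule that attains it while meeting every capacity exactly. For cells of equal size, both statements hold in finite samples up to an error of order $\bar\sigma K^{3/2}\log(KJ)/\sqrt J$. For a binary treatment and normal estimates with known variances and bounded biases, the solution is explicit. The planner ranks cells by a precision-adjusted score, which contains a lottery when the possible bias is large. With unbiased estimates and finitely many precision levels, the plug-in rule is asymptotically minimax as cells become small if and only if half of the population is treated or all estimates are equally precise.

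## 1. Introduction

A planner with a limited stock of vouchers often has a treatment effect estimate for each of many groups, and some estimates are much noisier than others. Without a limit on supply, the minimax regret problem can be solved one group at a time (Stoye, 2009). For a binary treatment and a normal estimate, the answer is to treat when the estimate is positive (Hirano and Porter, 2009; Tetenov, 2012). A quota destroys this separation, because a voucher given to one group is withheld from another.

Sunada and Izumi (2025) write the constrained problem as an optimal transport problem and study average risk. They leave minimax optimality open, and they conjecture that for the plug-in rule it depends on the differentiability of the utility function. The underlying question is which rule a minimax planner should use.

We answer this question, up to a vanishing error, for populations made of many small cells with unrelated parameters and independent data. Two price vectors restore the separation across cells.

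The first vector, $s$, is the usual shadow price of capacity. The second, $\eta$, appears because the oracle that defines regret also faces the constraint. The oracle can give a scarce treatment to only a few cells. The planner should therefore accept a larger regret relative to that treatment in exchange for a smaller regret relative to the others. Given $(s,\eta)$, each cell $x$ poses an unconstrained minimax problem with value $v_x(s,\eta)$. Theorem 3.2 shows that the constrained minimax regret is approximately
$$
\sup_{s}\ \inf_{\eta}\ \Big\{\langle p,\eta\rangle+\sum_x f_x\,v_x(s,\eta)\Big\},
$$
where $f$ lists the cell shares and $p$ the capacities. It also gives a rule that attains this value. The approximation error is proportional to the estimation error rather than to the range of the utilities. The theorem therefore covers small samples, large samples, and limit experiments with unbounded local parameters.

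For a binary treatment and normal estimates with known variances and bounded biases, Theorem 3.4 solves the problem explicitly. The planner fills the quota in descending order of
$$
\text{estimate}_x-c_x+\text{lottery noise}_x .
$$
All offsets $c_x$ and lottery variances are determined by one scalar. If the estimates are unbiased, there is no lottery. Noisy cells are then moved down the queue when fewer than half can be treated, and up when more than half must be treated. As a result, the plug-in rule can fail to be minimax even when utility is linear (Proposition 3.6).

### 1.1. Related literature

Minimax regret treatment choice goes back to Manski (2004). Unconstrained solutions are known under point identification (Schlag, 2006; Stoye, 2009; Tetenov, 2012) and under partial identification (Stoye, 2012; Yata, 2021; Montiel Olea, Qiu and Stoye, 2023). The idea of adding normal noise to an estimate comes from the second group of papers, and our cell rule with $\eta=0$ is the rule of Stoye (2012).

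Under capacity constraints, Bhattacharya and Dupas (2012) and Feng, Hong and Nekipelov (2024) study inference for plug-in rules, and Kitagawa and Tetenov (2018) study regret rates. For linear objectives with normal noise, Yang and Yuan (2026) show that a Gaussian width determines the minimax regret over a general feasible set up to universal constants, and that the plug-in rule attains this rate. Such results do not separate the plug-in rule from the optimal one. Our results identify the leading constant and a rule that attains it.

In symmetric selection problems, choosing the largest estimates is exactly optimal (Bahadur and Goodman, 1952; Eaton, 1967). Masten (2023) and Joo (2025) study minimax selection of one treatment under unequal variances. Our cell problems are asymmetric versions of theirs. Gu and Koenker (2023) and Chen (2022) study selection from many units by empirical Bayes methods, whose benchmark is a Bayes rule rather than an oracle that knows every effect.

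Several ideas in the proofs have precedents:

- Vanishing duality gaps in large separable problems appear in Aubin and Ekeland (1976).
- Trade-offs between regrets against different actions appear in Koolen (2013).
- Mastin, Jaillet and Chin (2015) describe the oracle by its marginal choice probabilities in problems without data.
- Our market-clearing step uses a minimax argument in place of a fixed point, as in the theory of calibration (Foster and Hart, 2021).

### 1.2. Structure of the paper

Section 2 describes the model. Section 3 defines the rules and states the results. Section 4 gives a numerical illustration, and Section 5 concludes. Proofs are in the appendices.

### 1.3. Notation

We write $\Delta_K$ for the probability simplex in $\mathbb R^K$, and $\Phi$ and $\phi$ for the standard normal distribution and density functions. For a vector $u$, $\max u$ is its largest coordinate and $\|u\|$ is its Euclidean norm. The letter $C$ denotes a universal constant.

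## 2. Setting

There are cells $x\in\{1,\dots,J\}$ with known shares $f_x>0$, and treatments $t\in\{1,\dots,K\}$, $K\ge2$, with capacities $p_t>0$. Both $f$ and $p$ sum to one. Note that $\|f\|\ge J^{-1/2}$, with equality for cells of equal size.

### 2.1. The planner's preferences

Cell $x$ has a parameter $\theta_x$ in an arbitrary set $\Theta_x$. The vector $w_x=w_x(\theta_x)\in\mathbb R^K$ lists the utilities of the treatments in that cell. Two leading choices are the mean outcome $m$ and the robust utility
$$
\lambda m+(1-\lambda)\max\{m-r,\,y_\ell\},\qquad \lambda\in[0,1].
$$
Here $r$ is the radius of a Wasserstein neighborhood and $y_\ell$ is the lowest possible outcome (Adjaho and Christensen, 2023; Sunada and Izumi, 2025). Both utilities are 1-Lipschitz in $m$, but the second can have a kink.

### 2.2. The planner's problem as optimal transport

Feasible assignments are couplings of $f$ and $p$. We write them in conditional form:
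$$
\mathcal M=\Big\{\mu\in(\Delta_K)^J:\ \sum_x f_x\mu_x=p\Big\}.
$$
Welfare is $W(\theta,\mu)=\sum_xf_x\langle w_x,\mu_x\rangle$. The oracle obtains $W^*(\theta)=\max_{\mu\in\mathcal M}W(\theta,\mu)$.

### 2.3. The data generating process

The planner observes $Z=(Z_1,\dots,Z_J)$.

**Assumption 2.1.** The parameter space is $\prod_x\Theta_x$. The $Z_x$ are independent, and the law of $Z_x$ depends only on $\theta_x$. For each $x$, these laws are dominated by a $\sigma$-finite measure.

**Assumption 2.2.** There are estimators $\hat w_x(Z_x)$ and a known $\bar\sigma>0$ such that $e_x:=\|\hat w_x-w_x\|_\infty$ satisfies $\mathbb E_{\theta_x}\exp(e_x^2/\bar\sigma^2)\le2$ for all $x$ and $\theta_x$.

The first assumption describes a model that is saturated in the covariates. The second supplies a pilot estimator, which need not be efficient or even consistent.

**Example 2.1 (Finite samples).** A stratified experiment gives at least $n$ independent outcomes in $[0,1]$ for each pair $(x,t)$, with unrestricted distributions. Utility is either choice from Section 2.1. Following Schlag (2006) and Stoye (2009), replace each outcome $y$ by a Bernoulli$(y)$ draw. This preserves means, and binary outcomes form a submodel. The minimax regret therefore equals that of the binary model, which is dominated. Hoeffding's inequality gives Assumption 2.2 with $\bar\sigma=C\sqrt{(\log K)/n}$. ∎

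**Example 2.2 (Limit experiments).** Let $Z_x\sim N(h_x,\Sigma_x)$ with $h_x$ unrestricted, and let $w_x$ be a Lipschitz function of $h_x$. For a saturated model in which all couplings are tied at the reference parameter, this is the limit problem of Sunada and Izumi (2025). The function $w_x$ is the possibly nonlinear directional derivative of utility.

Their separation condition (Assumption 3.6) forces such a complete tie. Otherwise, mixtures of an optimal and a suboptimal coupling would be suboptimal with welfare arbitrarily close to the maximum. ∎

**Example 2.3 (Limited external validity).** Let $Z_x\sim N(w_x+b_x,\Sigma_x)$. The vector $w_x$ is unrestricted, and the unknown bias $b_x$ lies in a known bounded set. Utilities are then partially identified. ∎

## 3. Optimal decisions

### 3.1. Decision theoretic framework and rules

A *rule* is a measurable map from $Z$ to $\mathcal M$. Its risk and the minimax regret are
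$$
R(\mu,\theta)=\mathbb E_\theta\big[W^*(\theta)-W(\theta,\mu(Z))\big],\qquad R^*=\inf_\mu\sup_\theta R(\mu,\theta).
$$
Averaging a randomized rule over its randomization gives a rule with the same risk.

A *cell rule* is a measurable map $a$ from $Z_x$ to $\Delta_K$. It faces no capacity constraint. At prices $s\in\mathbb R^K$, its worst-case regret against treatment $t$ is
$$
\rho_{x,t}(a;s)=\sup_{\theta_x}\ \mathbb E_{\theta_x}\big[(w_x-s)_t-\langle w_x-s,a(Z_x)\rangle\big].
$$
Let $\rho_x$ be the vector of these regrets. Infima over cell rules in this section are taken over those with finite $\rho_x$. Define
$$
V(s)=\inf_{a_1,\dots,a_J}\ \max_{\alpha\in\mathcal M}\ \sum_xf_x\langle\alpha_x,\rho_x(a_x;s)\rangle,\qquad V=\sup_{s\in\mathbb R^K}V(s). \tag{3.1}
$$
A cell rule that maximizes $\hat w_x-s$ has $\rho_{x,t}\le2\bar\sigma$. Hence $V\le2\bar\sigma$.

**Proposition 3.1.** *Under Assumption 2.2, for every $s$,*
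$$
V(s)=\inf_{\eta\in\mathbb R^K}\Big\{\langle p,\eta\rangle+\sum_xf_xv_x(s,\eta)\Big\}=\max_{\alpha\in\mathcal M}\sum_xf_x\,r_x(s,\alpha_x),
$$
*where $r_x(s,\alpha_x)=\inf_a\langle\alpha_x,\rho_x(a;s)\rangle$ and*
$$
v_x(s,\eta)=\inf_a\sup_{\theta_x}\ \mathbb E_{\theta_x}\big[\max(w_x-s-\eta)-\langle w_x-s,a(Z_x)\rangle\big].
$$

*Proof.* See Appendix A. ∎

Thus $v_x$ is the minimax regret in a single cell when the planner pays $s$ and the oracle pays $s+\eta$. The second expression for $V(s)$ is a weak optimal transport problem in the sense of Gozlan et al. (2017).

We now combine cell rules into a feasible rule. Put
$$
\varepsilon=\bar\sigma\sqrt{2\log(KJ)},\qquad \delta=\bar\sigma/J .
$$
We need two definitions.

- To *screen* a treatment $t$ in cell $x$ at prices $s$ means to keep it if $(\hat w_x-s)_t\ge\max(\hat w_x-s)-2\varepsilon$. Otherwise it is replaced by the first maximizer of $\hat w_x-s$.
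- Let $u\in(\mathbb R^K)^J$ be a utility array. Take a spanning tree on the treatments and label each edge by a cell. The associated *tree price* of $u$ is the vector $s$ with $s_1=0$ and $s_t-s_{t'}=u_{x,t}-u_{x,t'}$ on each edge $\{t,t'\}$ labeled $x$.

The *two-price rule* $\mu^M$ is constructed in three steps.

1. For each $s\in\delta\mathbb Z^K$, choose cell rules that attain $V(s)$ within $\delta$. Screen their choices, and call the results $a_x^s$.
2. Let $\mathcal S(Z)$ be the set of points of $\delta\mathbb Z^K$ within sup-distance $2K\varepsilon+\delta$ of a tree price of $\hat w$.
3. For probability weights $\lambda$ on $\mathcal S(Z)$, write $\bar a_x=\sum_s\lambda_sa_x^s(Z_x)$. Choose $\lambda$ and $\mu\in\mathcal M$, measurably, to minimize
$$
\sum_xf_x\Big[\langle\hat w_x,\bar a_x-\mu_x\rangle+\varepsilon\|\bar a_x-\mu_x\|_1\Big]-\sum_s\lambda_s\Big\langle s,\ \sum_xf_xa_x^s(Z_x)-p\Big\rangle. \tag{3.2}
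$$
Set $\mu^M(Z)=\mu$.

The last step is a linear program. It mixes the cell demands at different prices and adjusts the mixture to meet the capacities.

### 3.2. An optimality result for the two-price rule

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2,*
$$
V-C\bar\sigma K^{3/2}\sqrt{\log(KJ)}\,\|f\|\ \le\ R^*\ \le\ \sup_\theta R(\mu^M,\theta)\ \le\ V+C\bar\sigma\sqrt K\log(KJ)\,\|f\| .
$$

*Proof.* See Appendix A. ∎

**Remark 3.3.** (i) Consider Example 2.1 with mean utility, exactly $n$ observations per pair, and fixed $K$ and $p$. In each cell, draw $L\sim p$ and give treatment $t$ the Bernoulli mean $1/2+\mathbf 1\{t=L\}/(4\sqrt n)$. Any guess of $L$ is wrong with probability bounded away from zero, uniformly in $n$. Hence $\sqrt n\,V$ is bounded away from zero. The ratios $R^*/V$ and $\sup_\theta R(\mu^M,\theta)/R^*$ therefore tend to one as $\|f\|\log(KJ)\to0$, uniformly in $n$.

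(ii) In location models such as Example 2.3, prices can be subtracted from the data. Then $V(s)$ does not depend on $s$, and Step 1 requires only one optimization. Taking $\eta=0$ shows that $V$ is at most the share-weighted sum of the unconstrained minimax regrets of the cells.

(iii) Some error term is unavoidable. With a single cell, $\mathcal M$ is a singleton and $R^*=0$, while $V$ can be positive.

### 3.3. An explicit rule for a binary treatment

Now let $p\in(0,1)$ denote the share to be treated, and let $\mu_x\in[0,1]$ be the treated fraction of cell $x$. The treatment effects $\tau_x\in\mathbb R$ are unrestricted, and welfare is $\sum_xf_x\tau_x\mu_x$. The planner observes independent estimates
$$
Y_x\sim N(\tau_x+b_x,\sigma_x^2),\qquad |b_x|\le B_x, \tag{3.3}
$$
where $\sigma_x>0$ and $B_x\ge0$ are known.

Define the increasing function
$$
\Psi(z)=\max_{u\ge0}\ u\,\Phi(z-u).
$$
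For $\eta\in\mathbb R$, let
$$
\omega_x^*=\begin{cases}2B_x\,\phi\Big(\Phi^{-1}\big(\tfrac12-\tfrac{\eta}{4B_x}\big)\Big)&\text{if }|\eta|<2B_x,\\[2pt] 0&\text{otherwise,}\end{cases}\qquad\quad \omega_x=\max\{\sigma_x,\omega_x^*\}.
$$
Let $c_x$ be the unique solution of
$$
\rho_x^+-\rho_x^-=\eta,\qquad\text{where}\quad\rho_x^\pm=\omega_x\Psi(z_x^\pm),\quad z_x^\pm=\frac{B_x\pm c_x}{\omega_x}. \tag{3.4}
$$
Finally, choose $\eta$ so that
$$
\sum_xf_x\alpha_x=p,\qquad\text{where}\quad\alpha_x=\frac{\Psi'(z_x^-)}{\Psi'(z_x^+)+\Psi'(z_x^-)}. \tag{3.5}
$$
The *priority rule* $\mu^S$ draws independent standard normal variables $N_x$. It fills the quota in descending order of the scores
$$
S_x=Y_x-c_x+\sqrt{\omega_x^2-\sigma_x^2}\;N_x ,
$$
treating a fraction of the last cell if necessary.

**Theorem 3.4.** *Consider model (3.3).*

*(i) Equation (3.5) has a solution, and every solution has the sign of $1/2-p$. For any solution, the value (3.1) equals*
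$$
V=p\eta+\sum_xf_x\rho_x^- .
$$

*(ii) Let $\kappa=\max_x(\sigma_x+B_x+|c_x|)$. Then $\kappa\le5\max_x(\sigma_x+B_x)/\min\{p,1-p\}$, and*
$$
V-\kappa\|f\|\ \le\ R^*\ \le\ \sup_\theta R(\mu^S,\theta)\ \le\ V+6\kappa\|f\| .
$$

*(iii) Suppose instead that the planner and the oracle may treat any share up to $p$. Compute the scores, $V$ and $\kappa$ at capacity $\min\{p,1/2\}$. Treat cells with positive scores in descending order, stopping if the share $p$ is reached. Then the displayed bounds in (ii) hold for this problem and this rule.*

*Proof.* See Appendix B. ∎

**Remark 3.5.** At any fixed cutoff, $\rho_x^+$ is the largest expected loss from wrongly rejecting cell $x$, and $\rho_x^-$ is the largest expected loss from wrongly accepting it. Equation (3.4) makes their difference the same in all cells. The regret bound then does not depend on which cells the oracle treats. A cell receives lottery noise exactly when $\omega_x^*>\sigma_x$, so the use of lotteries depends on capacity as well as on bias and precision.

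### 3.4. Asymptotic behavior of the plug-in rule

The plug-in rule ranks cells by $Y_x$. When $B_x=0$, so does the Bayesian rule with a flat prior.

**Proposition 3.6.** *Consider model (3.3) with $B_x=0$ for all $x$ and an exactly binding quota.*

*(i) For $\eta>0$, the offset $c_x$ is strictly increasing in $\sigma_x$. It tends to $\eta$ as $\sigma_x\to0$ and to $\eta/(2\Psi'(0))\approx2.21\eta$ as $\sigma_x\to\infty$. It is an odd function of $\eta$.*

*(ii) Fix $p$ and finitely many classes of cells, each with its own standard error and a fixed positive population share. Let $\|f\|\to0$. Consider the rule that ranks a cell $x$ of class $i$ by $Y_x-\beta_i$, for fixed constants $\beta_i$. Its maximum regret divided by $R^*$ tends to one if $\beta_i-c_i$ is the same in all classes. Otherwise the ratio has lower limit greater than one.*

*In particular, in the setting of (ii), the plug-in rule is asymptotically minimax if and only if $p=1/2$ or all standard errors are equal.*

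*Proof.* See Appendix C. ∎

For a given $\eta$, the optimal adjustment stays bounded however noisy a cell is. Ranking by a confidence bound does not have this property.

## 4. Numerical illustration

Take many small cells with unbiased estimates. Half of the population has standard error one, and the other half has negligible standard error.

Give the noisy cells an offset $c$, and give the precise cells the offset $\eta=\Psi(c)-\Psi(-c)$. By Lemma B.2, the limiting maximum regret of this priority rule is at most $p\eta+\Psi(-c)/2$.

For the plug-in rule, let the precise cells have effect zero and the noisy cells have effect $-\Phi^{-1}(1-2p)$. Lucky noisy cells then fill the quota, and the limiting regret is $p\,\Phi^{-1}(1-2p)$. The table gives rounded values of these formulas.

| $p$ | $c$ | Net deduction $c-\eta$ | Priority rule, upper bound | Plug-in rule, lower bound |
|---|---|---|---|---|
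| 0.10 | 0.7 | 0.38 | 0.0615 | 0.0842 |
| 0.05 | 1.1 | 0.58 | 0.0400 | 0.0641 |
| 0.01 | 1.8 | 0.88 | 0.0120 | 0.0205 |

With a five percent quota, the lower bound for the plug-in rule exceeds the guarantee of the priority rule by about 60 percent.

## 5. Conclusion

With many small independent cells, minimax regret assignment under capacity constraints reduces to single-cell problems linked by two price vectors. The reduction does not depend on the differentiability of utility. For a binary treatment and normal estimates, it leads to an explicit priority list.

The rules are minimax up to the stated errors, and we do not claim exact optimality for fixed $J$. The analysis excludes restrictions across cells, such as a common regression coefficient. It also requires few treatments relative to the number of cells. For $K\ge3$, we have not solved the cell problems in closed form.

## Appendix A. Proofs of Proposition 3.1 and Theorem 3.2

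### A.1. Preliminaries

We use three standard results.

- **Minimax theorem** (Fan, 1953). Let $F$ be a real function on $A\times B$, where $A$ is a compact convex subset of a Hausdorff topological vector space and $B$ is convex. Suppose $F$ is convex and lower semicontinuous in its first argument and concave in its second. Then $\min_A\sup_BF=\sup_B\min_AF$.
- **Flow decomposition** (Ahuja, Magnanti and Orlin, 1993, Theorem 3.5). A nonnegative flow on a finite directed graph is a sum of flows along cycles and along simple paths. Each path leads from a node with net outflow to a node with net inflow.
- **Hoeffding's maximal inequality.** Suppose each of $N$ random variables is a centered sum of independent terms with ranges at most $l_1,\dots,l_J$. Then their expected maximum is at most $\|l\|\sqrt{(\log N)/2}$.

Let $d_x=(e_x-\varepsilon)_+$. Assumption 2.2 gives $P(e_x>u)\le2e^{-u^2/\bar\sigma^2}$. Since $\varepsilon\ge\bar\sigma$, for every $\theta$,
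$$
\mathbb Ed_x\le\frac{\bar\sigma^2}{\varepsilon}e^{-\varepsilon^2/\bar\sigma^2}\le\delta,\qquad P\big(\max_xe_x>\varepsilon\big)\le\frac1J. \tag{A.1}
$$
If screening at prices $s$ turns $t$ into $t'$, possibly with $t'=t$, then
$$
(w_x-s)_{t'}\ge(w_x-s)_t-2d_x,\qquad (w_x-s)_{t'}\ge\max(w_x-s)-4\varepsilon-2d_x. \tag{A.2}
$$
The first inequality holds because a replacement raises estimated net utility by more than $2\varepsilon$. The second holds because $t'$ is within $2\varepsilon$ of the estimated maximum.

**Lemma A.1.** *Every array $u$ has a tree price $s^\circ$ and a coupling $\mu^\circ\in\mathcal M$ such that $\langle u_x-s^\circ,\mu^\circ_x\rangle=\max(u_x-s^\circ)$ for all $x$.*

*Proof.* Linear programming duality gives
$$
\max_{\mu\in\mathcal M}\sum_xf_x\langle u_x,\mu_x\rangle=\min_s\Big\{\langle p,s\rangle+\sum_xf_x\max(u_x-s)\Big\}. \tag{A.3}
$$
Any pair of optimizers satisfies the stated equalities. Since all $p_t>0$, the minimizers with $s_1=0$ form a nonempty compact convex set. Let $s^\circ$ be an extreme point of this set.

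Join $t$ and $t'$ if both maximize $u_x-s^\circ$ for some $x$. Suppose this graph has a component that does not contain treatment 1. The maximizers of each cell lie entirely inside or entirely outside that component. A small common shift of its prices, in either direction, therefore changes the objective linearly. By optimality the objective does not change, which contradicts extremality. Hence the graph is connected, and a spanning tree shows that $s^\circ$ is a tree price. ∎

*Proof of Proposition 3.1.* Apply (A.3) with $u_x=\rho_x(a_x;s)$ and dual variable $\eta$. Exchanging the infima over $\eta$ and $(a_x)$ gives the first formula.

The objective in (3.1) is convex in $(a_x)$ and linear in $\alpha$, and $\mathcal M$ is compact. The minimax theorem, applied to the negative of this objective, gives the second formula. ∎

### A.2. The upper bound

*Step 1: the linear program has value at most $\delta$.* For an array $u$, define
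$$
G(\lambda,\mu;u)=\sum_s\lambda_s\sum_xf_x\langle u_x-s,\ a_x^s(Z_x)-\mu_x\rangle .
$$
Because $\sum_xf_x\mu_x=p$, this function is jointly affine in $(\lambda,\mu)$. It is also affine in $u$. The objective (3.2) is its maximum over the box $\mathcal C=\{u:\|u_x-\hat w_x\|_\infty\le\varepsilon\text{ for all }x\}$.

Fix $u\in\mathcal C$, and take $s^\circ$ and $\mu^\circ$ from Lemma A.1. The same labeled tree gives a tree price of $\hat w$ within $2K\varepsilon$ of $s^\circ$. A lattice point $s$ with $\|s-s^\circ\|_\infty\le\delta/2$ therefore belongs to $\mathcal S(Z)$. For every $x$,
$$
\langle u_x-s,a_x^s-\mu_x^\circ\rangle\le\langle u_x-s^\circ,a_x^s-\mu_x^\circ\rangle+\delta\le\delta .
$$
Thus $\max_{u\in\mathcal C}\min_{\lambda,\mu}G\le\delta$. By the minimax theorem, the minimum of (3.2) is at most $\delta$.

The true $w_x$ is within $d_x$ of the corresponding factor of $\mathcal C$. The chosen pair $(\lambda,\mu^M)$ therefore satisfies
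$$
G(\lambda,\mu^M;w)\le\delta+2\sum_xf_xd_x. \tag{A.4}
$$

*Step 2: a decomposition of regret.* Fix $\theta$ and an oracle coupling $o\in\mathcal M$. For each lattice point $s$, put
$$
X(s)=\sum_xf_x\langle w_x-s,\ o_x-a_x^s(Z_x)\rangle .
$$
Prices cancel between $o$ and $\mu^M$, since both meet the capacities. Hence
$$
W^*(\theta)-W(\theta,\mu^M)=\sum_s\lambda_sX(s)+G(\lambda,\mu^M;w). \tag{A.5}
$$
By (A.1) and (A.2), screening raises each $\rho_{x,t}$ by at most $2\delta$. For every fixed $s$, it follows that
$$
\mathbb EX(s)\le\sum_xf_x\langle o_x,\rho_x(a_x^s;s)\rangle\le V+3\delta. \tag{A.6}
$$

*Step 3: data-dependent prices.* Let $\ell_x(s)=\max(w_x-s)-\langle w_x-s,a_x^s(Z_x)\rangle$. By (A.2), $0\le\ell_x(s)\le4\varepsilon+2d_x$. Put
$$
\tilde\ell_x(s)=\min\{\ell_x(s),4\varepsilon\},\qquad U(s)=\sum_xf_x\big(\tilde\ell_x(s)-\mathbb E\tilde\ell_x(s)\big).
$$
Then $U(s)\le4\varepsilon$, and
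$$
X(s)-\mathbb EX(s)=\sum_xf_x\big(\ell_x(s)-\mathbb E\ell_x(s)\big)\le U(s)+2\sum_xf_xd_x. \tag{A.7}
$$

Let $\mathcal S_\theta$ be the nonrandom set of lattice points within $4K\varepsilon+\delta$ of a tree price of $w$. There are at most $(KJ)^K$ labeled trees, so
$$
|\mathcal S_\theta|\le(KJ)^K(8K\varepsilon/\delta+3)^K,\qquad \log(|\mathcal S_\theta|+1)\le CK\log(KJ).
$$
If $\max_xe_x\le\varepsilon$, then $\mathcal S(Z)\subset\mathcal S_\theta$. Apply Hoeffding's maximal inequality to the variables $U(s)$, $s\in\mathcal S_\theta$, together with the zero variable. With (A.1), this gives
$$
\mathbb E\max_{s\in\mathcal S(Z)}U(s)\le C\varepsilon\|f\|\sqrt{K\log(KJ)}+4\varepsilon/J .
$$
Combining this bound with (A.4)–(A.7) yields
$$
R(\mu^M,\theta)\le V+8\delta+4\varepsilon/J+C\varepsilon\|f\|\sqrt{K\log(KJ)} .
$$
Since $1/J\le\|f\|$, the upper bound follows.

### A.3. The lower bound

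*Step 1: a least favorable prior.* Fix $s$. Let $\Pi$ be the convex set of tuples $\pi=(\pi_x)$ with two properties. Each $\pi_x$ is a finitely supported law of a pair $(L_x,\theta_x)$, where the label $L_x$ is a treatment. The laws of the labels form an element of $\mathcal M$. Define
$$
\mathcal B(a,\pi)=\sum_xf_x\,\mathbb E_{\pi_x}\big[(w_x-s)_{L_x}-\langle w_x-s,a_x(Z_x)\rangle\big].
$$
If all $\rho_x$ are finite, then $\sup_\pi\mathcal B(a,\pi)$ is the maximum in (3.1). Otherwise it is infinite, because $\mathcal M$ contains a coupling with full support.

By domination, the set of all cell rules for cell $x$ is a weak\* compact convex subset of $(L^\infty)^K$. The function $\mathcal B$ is affine in each argument and weak\* continuous in $a$. The minimax theorem gives
$$
V(s)=\sup_{\pi\in\Pi}\min_a\mathcal B(a,\pi). \tag{A.8}
$$

Fix $\pi\in\Pi$, and draw the pairs $(L_x,\theta_x)$ independently across cells. The labels miss the capacities by $D_t=\sum_xf_x\mathbf 1\{L_x=t\}-p_t$. We have $\mathbb ED=0$ and $\mathbb E\|D\|^2\le\|f\|^2$, so $\mathbb E\|D\|_1\le\sqrt K\|f\|$.

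*Step 2: a feasible competitor.* Let $\mu=\mu(Z)$ be any rule. Form a directed graph on the treatments. For each pair $(x,t)$, it has an arc from $t$ to $L_x$ with flow $m_{x,t}=f_x\mu_{x,t}$. The net inflow at $t$ is $D_t$.

In a flow decomposition, the paths carry total mass $\|D\|_1/2$, and each has at most $K-1$ arcs. Removing them leaves a circulation $m'$ with
$$
0\le m'\le m,\qquad\sum_{x,t}(m_{x,t}-m'_{x,t})\le K\|D\|_1/2 .
$$
Moving mass $m'_{x,t}$ of cell $x$ from $t$ to $L_x$ gives another element of $\mathcal M$. Prices cancel around a circulation, so
$$
W^*(\theta)-W(\theta,\mu)\ge\sum_{x,t}m'_{x,t}\big[(w_x-s)_{L_x}-(w_x-s)_t\big].
$$

Let $t'$ be the screened version of $t$ in cell $x$, and put
$$
g_{x,t}=(w_x-s)_{L_x}-(w_x-s)_{t'}-2d_x .
$$
By (A.2), the bracket above is at least $g_{x,t}$, and $g_{x,t}\le4\varepsilon$. Therefore
$$
W^*(\theta)-W(\theta,\mu)\ge\sum_{x,t}m_{x,t}\,g_{x,t}-2K\varepsilon\|D\|_1. \tag{A.9}
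$$

*Step 3: taking expectations.* The data of the other cells are independent of $(L_x,\theta_x,Z_x)$. Averaging the screened version of $\mu_x$ over those data gives a cell rule. Hence
$$
\mathbb E\sum_{x,t}m_{x,t}g_{x,t}\ge\min_a\mathcal B(a,\pi)-2\delta .
$$
Maximum risk is at least average risk. Thus (A.8) and (A.9) give
$$
R^*\ge V(s)-2\delta-2K^{3/2}\varepsilon\|f\| .
$$
Taking the supremum over $s$ completes the proof of Theorem 3.2. ∎

## Appendix B. Proof of Theorem 3.4

### B.1. Preliminaries

The function $u\mapsto u\Phi(z-u)$ is strictly log-concave on $(0,\infty)$. Its maximizer is $z-\xi(z)$, where $\xi(z)$ solves
$$
z=\xi+\Phi(\xi)/\phi(\xi).
$$
The map $\xi$ is a continuous increasing bijection of $\mathbb R$. The envelope theorem gives $\Psi'(z)=\Phi(\xi(z))\in(0,1)$. Numerically, $\xi(0)\approx-0.752$, $\Psi(0)\approx0.170$ and $\Psi'(0)\approx0.226$.

The derivative of $\rho_x^+-\rho_x^-$ with respect to $c_x$ is $\Psi'(z_x^+)+\Psi'(z_x^-)$. This is at least $\Psi'(0)$, because one of $z_x^\pm$ is nonnegative. So (3.4) has a unique solution, which has the sign of $\eta$ and satisfies $|c_x|\le4.5|\eta|$.

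We drop the cell index when no confusion can arise. Write $\xi^\pm=\xi(z^\pm)$ and
$$
u^\pm=B\pm c-\omega\xi^\pm=\omega\,\frac{\Phi(\xi^\pm)}{\phi(\xi^\pm)},\qquad\text{so that}\quad\rho^\pm=u^\pm\Phi(\xi^\pm). \tag{B.1}
$$

**Lemma B.1.** *Fix any $\eta$, and let $L\sim\mathrm{Bernoulli}(\alpha)$. Set $(\tau,b)=(u^+,-B)$ if $L=1$, and $(\tau,b)=(-u^-,B)$ if $L=0$. Under this prior,*
$$
\min_a\mathbb E[\tau(L-a(Y))]=\alpha\rho^++(1-\alpha)\rho^- .
$$
*If $B=0$, the posterior mean of $\tau$ is strictly increasing in $Y$ and vanishes at $Y=c$.*

*Proof.* We first show that
$$
\text{either}\quad\xi^++\xi^-=0,\qquad\text{or}\quad\xi^++\xi^-<0\ \text{ and }\ \omega=\sigma. \tag{B.2}
$$
For this purpose, regard $\omega>0$ as a free variable, with $c$ determined by (3.4).

Suppose $\xi^-=-\xi^+=y$. Then (B.1) gives $2B=u^++u^-=\omega/\phi(y)$ and $\eta=2B(1-2\Phi(y))$. Hence $\omega=\omega^*$.

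Conversely, suppose $\omega=\omega^*>0$. Put $y=\Phi^{-1}(1/2-\eta/(4B))$ and $c=\eta/2-\omega y$. Substitution gives $z^\pm=\mp y+\Phi(\mp y)/\phi(y)$. So $\xi^\pm=\mp y$, and this $c$ solves (3.4).

The continuous function $\omega\mapsto\xi^++\xi^-$ therefore vanishes exactly when $\omega=\omega^*$. It tends to $2\xi(0)<0$ as $\omega\to\infty$. It is thus negative on $(\omega^*,\infty)$, which proves (B.2).

Under the prior, $Y$ has mean $m^+=c-\omega\xi^+$ if $L=1$, and mean $m^-=c+\omega\xi^-$ if $L=0$. The randomized decision $\mathbf 1\{S>0\}$ errs in these states with probabilities $\Phi(\xi^+)$ and $\Phi(\xi^-)$. It therefore attains the stated value, and it remains to show that it is Bayes.

At $Y=y$, the posterior mean of $\tau$ has the sign of
$$
\alpha u^+\phi\Big(\frac{y-m^+}{\sigma}\Big)-(1-\alpha)u^-\phi\Big(\frac{y-m^-}{\sigma}\Big).
$$
The definition of $\alpha$ and (B.1) give $\alpha u^+\phi(\xi^+)=(1-\alpha)u^-\phi(\xi^-)$.

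In the first case of (B.2), $m^+=m^-$ and $\phi(\xi^+)=\phi(\xi^-)$. The posterior mean is identically zero, so every decision is Bayes.

In the second case, $m^+>m^-$ and $\omega=\sigma$. The posterior mean is strictly increasing and vanishes at $y=c$, so $\mathbf 1\{S>0\}=\mathbf 1\{Y>c\}$ is Bayes. When $B=0$, only this case occurs. ∎

The next lemma holds for arbitrary offsets $c_x$ and arbitrary $\omega_x\ge\sigma_x$, with $\rho_x^\pm=\omega_x\Psi((B_x\pm c_x)/\omega_x)$.

**Lemma B.2.** *Fix $\theta$ and $o\in[0,1]^J$, and put $\zeta_x=S_x-\tau_x$. Let $\hat s$ be any random cutoff. Suppose $\mu_x=1$ if $S_x>\hat s$ and $\mu_x=0$ if $S_x<\hat s$. Then*
$$
\mathbb E\sum_xf_x(\tau_x-\hat s)(o_x-\mu_x)\le\sum_xf_x\big[o_x\rho_x^++(1-o_x)\rho_x^-\big]+4\Big(\sum_xf_x^2\,\mathbb E\zeta_x^2\Big)^{1/2}.
$$

*Proof.* Since $o_x-\mu_x=o_x(1-\mu_x)-(1-o_x)\mu_x$, we have $(\tau_x-\hat s)(o_x-\mu_x)\le X_x(\hat s)$, where
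$$
X_x(s)=o_x(\tau_x-s)_+\mathbf 1\{S_x\le s\}+(1-o_x)(s-\tau_x)_+\mathbf 1\{S_x\ge s\}.
$$
We have $\zeta_x\sim N(b_x-c_x,\omega_x^2)$. By the definition of $\Psi$, every fixed $s$ satisfies
$$
\mathbb EX_x(s)\le o_x\rho_x^++(1-o_x)\rho_x^- .
$$

Let $\epsilon_x$ be independent random signs. Symmetrization gives
$$
\mathbb E\sup_s\sum_xf_x\big(X_x(s)-\mathbb EX_x(s)\big)\le2\,\mathbb E\sup_s\sum_x\epsilon_xf_xX_x(s). \tag{B.3}
$$
Condition on the scores. The function $f_xX_x$ is unimodal, with height at most $l_x=f_x|\zeta_x|$. It is therefore a difference of two nondecreasing functions with values in $[0,l_x]$.

Take any such nondecreasing functions $g_x$, and put $G=\sum_xl_xg_x$. Then $G$ takes values in $[0,\|l\|^2]$, and
$$
\sum_x\big(g_x(s)-g_x(s')\big)^2\le|G(s)-G(s')| .
$$
Let $\gamma_x$ be independent standard normal variables. The increments of $\sum_x\gamma_xg_x(s)$ have variances no larger than those of Brownian motion at times $G(s)$. The Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11) states that this ordering of increment variances orders the expected suprema of centered Gaussian processes. Hence
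$$
\mathbb E\sup_s\sum_x\gamma_xg_x(s)\le\sqrt{2/\pi}\,\|l\| .
$$
Writing $\gamma_x=\epsilon_x|\gamma_x|$ and applying Jensen's inequality gives $\mathbb E\sup_s\sum_x\epsilon_xg_x(s)\le\|l\|$. The right side of (B.3) is thus at most $4\mathbb E\|l\|$, and the lemma follows. ∎

### B.2. Proof

*(i).* Each $\alpha_x$ is continuous in $\eta$. It tends to zero as $\eta\to\infty$ and to one as $\eta\to-\infty$. Also, $1/2-\alpha_x$ has the sign of $c_x$, which is the sign of $\eta$. This proves the existence and sign statements.

For a solution of (3.5), put $\bar V=p\eta+\sum_xf_x\rho_x^-$. By (3.4),
$$
\sum_xf_x\big[o_x\rho_x^++(1-o_x)\rho_x^-\big]=\bar V\qquad\text{whenever}\quad\sum_xf_xo_x=p. \tag{B.4}
$$
Let $s$ be the price of treatment relative to no treatment. The cell rule $\mathbf 1\{S_x>s\}$ has regrets $\rho_x^+$ and $\rho_x^-$ against the two actions, so $V(s)\le\bar V$. Lemma B.1, with effects shifted by $s$, and (B.4) with $o=\alpha$ give $V(s)\ge\bar V$. Hence $V=\bar V$.

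*(ii).* We first bound $\kappa$. The cell rules $\mathbf 1\{Y_x>s\}$ show that
$$
V\le\sum_xf_x\sigma_x\Psi(B_x/\sigma_x)\le\max_x(\sigma_x+B_x).
$$
Also, $V=p\eta+\sum_xf_x\rho_x^-=-(1-p)\eta+\sum_xf_x\rho_x^+$, so $|\eta|\min\{p,1-p\}\le V$. Together with $|c_x|\le4.5|\eta|$, these inequalities give the bound on $\kappa$.

For the upper bound on risk, let $o$ be an oracle assignment and $\hat s$ the cutoff of the priority rule. Both assignments treat the share $p$, so regret equals $\sum_xf_x(\tau_x-\hat s)(o_x-\mu_x^S)$. Since $\mathbb E\zeta_x^2\le2\kappa^2$, Lemma B.2 and (B.4) bound the risk by $V+4\sqrt2\,\kappa\|f\|$.

For the lower bound, draw the cells independently from the priors of Lemma B.1. By (B.1), $u_x^\pm\le B_x+|c_x|$ if $\xi_x^\pm>0$, and $u_x^\pm\le\omega_x\sqrt{\pi/2}$ otherwise. Hence $|\tau_x|\le2\kappa$.

Let $D=\sum_xf_xL_x-p$. The assignment $L$ becomes feasible after changing a mass $|D|$. Thus every rule satisfies
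$$
W^*(\theta)-W(\theta,\mu)\ge\sum_xf_x\tau_x(L_x-\mu_x)-2\kappa|D| . \tag{B.5}
$$
By independence, Lemma B.1 and (B.4), the sum has expectation at least $V$. By (3.5), $\mathbb E|D|\le\|f\|/2$. This proves (ii).

*(iii).* Put $p'=\min\{p,1/2\}$. Then $\eta\ge0$, with $\eta=0$ if $p\ge1/2$. The rule has a cutoff $\hat s\ge0$, and it treats exactly the share $p$ whenever $\hat s>0$. Hence $\hat s\sum_xf_x(o_x-\mu_x)\le0$, and regret is at most $\sum_xf_x(\tau_x-\hat s)(o_x-\mu_x)$. Since $\eta\sum_xf_xo_x\le\eta p'$, Lemma B.2 gives the upper bound.

The proof of the lower bound did not use the planner's constraint, and assignments with share $p'$ remain feasible for the oracle. It therefore applies with $p'$ in place of $p$. ∎

## Appendix C. Proof of Proposition 3.6

*(i).* Let $\Gamma(z)=\Psi(z)-\Psi(-z)$. With $B=0$, equation (3.4) reads $\sigma\Gamma(c/\sigma)=\eta$. The function $\Gamma$ is odd. The ratio $\Gamma(z)/z$ tends to $2\Psi'(0)$ as $z\to0$ and to one as $z\to\infty$. It suffices to show that this ratio is strictly increasing on $(0,\infty)$.

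Its derivative has the sign of
$$
z\Gamma'(z)-\Gamma(z)=\xi(z)\Phi(\xi(z))-\xi(-z)\Phi(\xi(-z)).
$$
This expression is positive for large $z$. We show that it has no zero with $z>0$.

Consider the Mills ratio
$$
H(y)=\frac{\Phi(-y)}{\phi(y)}=\int_0^\infty e^{-yv-v^2/2}\,dv ,
$$
which is convex. We use two known facts. The function $1/H$ is convex (Sampford, 1953), and $H(y)>2/(y+\sqrt{y^2+4})$ for $y\ge0$ (Birnbaum, 1942).

Suppose $z>0$ is a zero. Since $\xi(-z)<0$, we must also have $\xi(z)<0$. Put $a=-\xi(z)$ and $b=-\xi(-z)$, so that $0<a<b$. Then
$$
a\Phi(-a)=b\Phi(-b),\qquad H(a)+H(b)=a+b ,
$$
where the second equality follows from the definition of $\xi$. Write $a=m-d$, $b=m+d$, $H(a)=m+kd$ and $H(b)=m-kd$. Convexity of $1/H$ gives
$$
\log\frac{m+d}{m-d}=\int_a^b\frac{dy}{H(y)}\le\frac{2dm}{m^2-k^2d^2}.
$$
With $q=d/m\in(0,1)$, this says
$$
\sum_{i\ge0}\frac{q^{2i}}{2i+1}\le\sum_{i\ge0}k^{2i}q^{2i}.
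$$
Since $3^{-i}\le1/(2i+1)$, with strict inequality for $i\ge2$, it follows that $k^2>1/3$.

On the other hand, convexity of $H$ gives $m\ge H(m)$. Birnbaum's inequality then implies $m>1/\sqrt2$. The function $d\mapsto\sinh(dv)/d$ is increasing, so
$$
k=\int_0^\infty e^{-mv-v^2/2}\,\frac{\sinh(dv)}{d}\,dv\le\frac{H(0)-H(2m)}{2m}\le\frac{H(0)-H(\sqrt2)}{\sqrt2}<0.53 .
$$
The middle step uses convexity of $H$. The last uses $H(0)=\sqrt{\pi/2}$ and Birnbaum's inequality. This contradicts $k^2>1/3$.

*(ii).* Equation (3.5) depends only on the class shares. We may therefore hold $\eta$, the offsets $c_i$, $\kappa$ and $V>0$ fixed along the sequence. Theorem 3.4 gives $R^*\to V$. If $\beta_i-c_i$ is constant, the rule equals $\mu^S$, and the ratio tends to one.

Otherwise, there are two classes whose values of $\beta_i-c_i$ differ by some $2\gamma>0$. Use the prior from Appendix B.2, and let $\bar\tau_x=\mathbb E[\tau_x\mid Y_x]$. By (B.5) and Lemma B.1, the average risk is at least
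$$
V-\kappa\|f\|+\mathbb E\sum_xf_x|\bar\tau_x|\,\big|\mu_x-\mathbf 1\{Y_x>c_x\}\big| .
$$

Whatever the realized cutoff $\hat s$, one of the two classes has $|\beta_i+\hat s-c_i|\ge\gamma$. In that class, the rule reverses the Bayes decision for every cell with $Y_x\in I$, where $I$ is either $(c_i-\gamma,c_i)$ or $(c_i,c_i+\gamma)$. The last sum is therefore at least the smallest of four sums of the form
$$
\sum_{x\text{ in class }i}f_x|\bar\tau_x|\,\mathbf 1\{Y_x\in I\}.
$$
Each of these has a fixed positive mean and variance $O(\|f\|^2)$. The lower limit of the maximum regret thus exceeds $V$.

The plug-in rule has $\beta_i=0$. By (i), the offsets $c_i$ are all equal exactly when $\eta=0$ or all standard errors coincide. By Theorem 3.4(i), $\eta=0$ exactly when $p=1/2$. ∎
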